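# A Short Proof of the Barrier Theorem for Mixed Constraints, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the minimum principle on the barrier of a smooth control system whose mixed constraints are convex in the control and whose control set is compact and convex. The proof uses Ekeland's principle, one needle perturbation and Gronwall's inequality. It allows measurable controls and needs no rank condition. The barrier theorem of Esterhuizen and Lévine makes three further assertions, about the Lagrangian, the continuity of the multipliers and the end points. We show that these are false as stated and prove corrected versions under explicit additional assumptions.

## 1 Introduction

This paper revisits the main theorem of Esterhuizen and Lévine [11], which they applied to a pendulum whose cable may go slack. For a system $\dot x=f(x,u)$, $u\in U$, with mixed constraints $g_i(x,u)\le0$, the *admissible set* consists of the states from which the constraints can be respected forever. The *barrier* is the part of its boundary on which $\tilde g(x)=\min_{u\in U}\max_i g_i(x,u)$ is negative. It was studied for pure state constraints in [6] and for mixed constraints in [10, 11].

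Theorem 1 of [11] concerns a barrier curve that lies in the closure of the interior of the admissible set and has a piecewise continuous control. With $U(x)$ denoting the controls allowed at $x$, it asserts the following.

- **(C1)** A non-zero adjoint $\lambda$ and multipliers $\mu_i\ge0$ satisfy the adjoint equation and complementary slackness. The Hamiltonian $\lambda^\top f$ is minimised over $U(x)$ and is constant.
- **(C2)** This minimum equals the minimum of $\lambda^\top f+\mu^\top g$ over $U$.
- **(C3)** The multipliers are piecewise continuous.
- **(C4)** Suppose the barrier ends at time $\bar t$ at a point $z$ with $\tilde g(z)=0$. If $\tilde g$ is differentiable at $z$, then $\lambda(\bar t)^\top=D\tilde g(z)$ and $\min_{U(z)}D\tilde g(z)f(z,\cdot)=0$. Otherwise $\lambda(\bar t)^\top=D\tilde g(z_-)$ and $\min_{U(z_-)}D\tilde g(z_-)f(z,\cdot)\ge0$, where $z_-$ indicates left limits along the curve.

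**This statement cannot be proved literally, because (C2), (C3) and (C4) can fail under its hypotheses.** Our results are as follows.

- We prove (C1) under weaker hypotheses than those of [11], and show that the constant is zero. The control need only be measurable, a case left open in [10].
- At a non-degenerate end point we prove a terminal condition on the *direction* of $\lambda$, whether or not $\tilde g$ is differentiable.
- We deduce (C2) for control-affine dynamics and (C3) under a rank condition. With both assumptions, we deduce the differentiable case of (C4) when $D\tilde g(z)\neq0$ and there is only one constraint, or only one control allowed at $z$, or $g$ does not depend on $u$. Three counterexamples account for these changes.

For its proof, [11] refers to [10]. That argument establishes compactness of trajectories, closedness of the admissible set and semi-permeability. It then builds a cone of needle perturbations that respect the constraints, derives a maximum principle for constrained reachable sets, and matches their normals with those of the barrier. Tangentiality is proved separately. General maximum principles such as [5] offer another approach to (C1), but have long proofs of their own.

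We use none of these results. We start just outside the admissible set and penalise the failure to enter it. The perturbations are then unconstrained, and the multiplier is simply the normalised violation of the constraints.

The ingredients have precedents. Applying Ekeland's principle [9] to the distance from an unreachable target goes back to Clarke [4], and its use with constraints is standard [3]. Approximate multipliers for mixed constraints are studied in [12]. Treating the speed as a control is the time change of Dubovitskii and Milyutin (see [7]). Our set $\Gamma(z)$ is an analogue of the jump directions in their theory of nonregular constraints (see [8]). The step we have not seen elsewhere is to take the *cube* root of the penalty in place of the customary square root. It allows one argument to cover both the curve and its end point.

Section 2 contains the theorem and its proof, and Section 3 the counterexamples. Section 4 discusses the hypotheses and Section 5 concludes. The needle computation is in Appendix A.

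## 2 Barriers under Mixed Constraints

### 2.1 The Constrained System

Let $U\subset\mathbb R^m$ be non-empty, compact and convex. A *pair* $(x,u)$ consists of a measurable control with values in $U$ and a solution of $\dot x=f(x,u)$ in $\mathbb R^n$. It is *feasible* if $g(x(t),u(t))\preceq0$ for almost every $t$. Here $g=(g_1,\dots,g_p)$, and $\preceq$, $\prec$ are componentwise. We assume throughout:

- **(A1)** $f$ and $g$ are $C^2$ on a neighbourhood of $\mathbb R^n\times U$.
- **(A2)** $|x^\top f(x,u)|\le C(1+|x|^2)$ on $\mathbb R^n\times U$.
- **(A3)** Each $g_i$ is convex in $u$.

These are (A2.1), (A2.2) and (A2.4) of [11]. We do not need its assumption (A2.3), that $f(x,U)$ is convex. Nor do we need its (A2.5), that the $u$-gradients of the active constraints are independent at almost every state near $\{\tilde g=0\}$.

By (A2), trajectories starting in a bounded set remain in a bounded set over any finite horizon. We write $g^+$ for the componentwise positive part and $d$ for Euclidean distance. We put $|\mu|_1=\sum_i|\mu_i|$, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the $L^1$ and $L^\infty$ norms in time.

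### 2.2 The Admissible Set and its Barrier

The function $\tilde g$ is continuous. Put
$$G=\{\tilde g\le0\},\quad G_0=\{\tilde g=0\},\quad G_-=\{\tilde g<0\},\quad U(x)=\{u\in U:g(x,u)\preceq0\}.$$
Since $G$ is closed, a feasible trajectory lies in $G$ at all times.

**Definition 1.** The admissible set $\mathcal A$ is the set of initial states of feasible pairs on $[0,\infty[$. A *barrier curve* is a feasible pair $(\bar x,\bar u)$ on $[0,\bar t[$, where $0<\bar t\le\infty$, such that $\bar x(t)\in\partial\mathcal A\cap G_-$ for all $t<\bar t$.

The only property of $\mathcal A$ needed in the penalty argument follows by concatenating controls: *a feasible trajectory that reaches $\mathcal A$ must have started in $\mathcal A$.*

### 2.3 End Points

The word "ends" is not defined in [11]. We formalise the behaviour described in Section 4 of that paper.

**Definition 2.** A point $y\in G$ is *inner* if some ball $B$ of positive radius centred at $y$ satisfies $B\cap G\subset\mathcal A$. A barrier curve with $\bar t<\infty$ *ends* at $z=\bar x(\bar t)\in G_0$ if feasible trajectories from $z$ reach inner points in arbitrarily short time.

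If this fails, every prolongation that remains in $\mathcal A$ continues for a while along the boundary of $\mathcal A$ relative to $G$.

Let $\Delta=\{\nu\in\mathbb R^p:\nu\succeq0,\ |\nu|_1=1\}$. For $z\in G_0$ define
$$\Delta(z)=\{\nu\in\Delta:\nu^\top g(z,v)\ge0\text{ for all }v\in U\},$$
$$\Gamma(z)=\operatorname{co}\{g_x(z,u)^\top\nu:\ u\in U(z),\ \nu\in\Delta(z)\}.$$
The set $\Gamma(z)$ is compact and convex, and it is non-empty by the minimax theorem. It takes the place of the gradient of $\tilde g$; see Corollary 1(d).

### 2.4 Approximate Multipliers

We use Ekeland's principle [9] in the following form. *Let $F\ge0$ be continuous on a complete metric space, let $\delta>0$, and suppose $F(\bar u)\le\delta^2$. Then there is a point $u$ within distance $\delta$ of $\bar u$ such that $F(u)\le F(\bar u)$ and $F(v)\ge F(u)-\delta\operatorname{dist}(u,v)$ for all $v$.*

**Proposition 1.** *Let $(\bar x,\bar u)$ be feasible on $[0,T]$, $T>0$, with $\bar x(0)\in\partial\mathcal A$ and $\bar x(T)\in\operatorname{cl}\mathcal A$. For every $\varepsilon>0$ there are a pair $(x,u)$ on $[0,T]$, a Lipschitz function $\lambda$ and a positive constant multiple $\mu$ of $g^+(x,u)$ such that*
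$$\|x-\bar x\|_\infty+\|u-\bar u\|_1+\|g^+(x,u)\|_\infty\le\varepsilon,\tag{1}$$
$$|\lambda(T)|+\int_0^T|\mu|_1\,dt=1,\tag{2}$$
*and, at almost every time,*
$$-\dot\lambda=f_x(x,u)^\top\lambda+g_x(x,u)^\top\mu,\tag{3}$$
$$\big(\lambda^\top f_u(x,u)+\mu^\top g_u(x,u)\big)(v-u)\ge-\varepsilon\quad\text{for all }v\in U,\tag{4}$$
$$\lambda^\top\big(f(x,v)-f(x,u)\big)\ge-\varepsilon\quad\text{for all }v\in U(x).\tag{5}$$
*If $\bar x(T)$ is inner, one can also require $\lambda(T)=0$.*

**Proof.** Let $\delta>0$ be small. Constants $C$ do not depend on $\delta$.

*The penalty.* If $\bar x(T)$ is inner, let $B$ be a fixed closed ball around it as in Definition 2. Otherwise let $B=\{a\}$ with $a\in\mathcal A$. Choose $\xi\notin\mathcal A$, let $x^v$ be the trajectory from $\xi$ with control $v$, and put
$$J(v)=\tfrac12d(x^v(T),B)^2+\tfrac12\int_0^T|g^+(x^v,v)|^2dt.$$
Then $J(v)>0$ for every $v$, since a zero of $J$ would lead feasibly from $\xi$ to $B\cap G\subset\mathcal A$. Taking $\xi$ close to $\bar x(0)$ and $a$ close to $\bar x(T)$, we ensure that $|\xi-\bar x(0)|\le\delta$ and $J(\bar u)\le\delta^6$.

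Apply Ekeland's principle to $J^{1/3}$ on the space of controls with the $L^1$ distance. It gives $u$ with $\|u-\bar u\|_1\le\delta$ and $J(u)\le\delta^6$. By convexity of $s\mapsto s^3$ on $[0,\infty[$, every control $v$ satisfies
$$J(v)\ge J(u)-\eta\|v-u\|_1,\qquad\text{where }\eta=3\delta J(u)^{2/3}.\tag{6}$$

*The multipliers.* Put $x=x^u$ and $\mu=g^+(x,u)$. Let $\lambda$ solve (3) with $\lambda(T)=x(T)-\pi_B(x(T))$, where $\pi_B$ is the projection onto $B$. Gronwall's inequality gives $\|x-\bar x\|_\infty\le C\delta$, so $\lambda(T)=0$ in the inner case. Define
$$K(t,y,v)=\lambda(t)^\top f(y,v)+\tfrac12|g^+(y,v)|^2.$$
One needle perturbation in (6), computed in Appendix A, gives for almost every $t$
$$K(t,x(t),v)\ge K(t,x(t),u(t))-\eta|v-u(t)|\quad\text{for all }v\in U.\tag{7}$$
Differentiating along the segment from $u(t)$ to $v$ gives (4), and taking $v\in U(x(t))$ gives (5). In both, $\eta\operatorname{diam}U$ stands in place of $\varepsilon$.

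*The normalisation.* Let $N=|\lambda(T)|+\int_0^T|\mu|_1\,dt$. It is positive because $J(u)>0$. We must show that $\eta/N\to0$ as $\delta\to0$.

Put $r=\sqrt{N+\eta}$, which tends to $0$ with $\delta$. Gronwall's inequality gives $\|\lambda\|_\infty\le CN$. Taking $v=u(s)$ in (7) therefore yields
$$|\mu(t)|\le|g^+(x(t),u(s))|+Cr\le|\mu(s)|+C|t-s|+Cr.$$
Average over $s$ in a subinterval of length $r$ containing $t$. This gives $\|\mu\|_\infty\le N/r+Cr\le Cr$, which proves (1) for small $\delta$. It also gives
$$2J(u)=|\lambda(T)|^2+\int_0^T|\mu|^2dt\le N^2+CrN\le Cr^3.$$
Hence $\eta\le C\delta r^2=C\delta(N+\eta)$, so $\eta/N\to0$. Dividing $(\lambda,\mu)$ by $N$ finishes the proof. ∎

### 2.5 The Corrected Barrier Theorem

**Theorem 1.** *Assume (A1)–(A3), and let $(\bar x,\bar u)$ be a barrier curve.*

*(i) On $[0,\bar t[$ there are a locally Lipschitz, nowhere vanishing $\lambda$ and a locally bounded measurable $\mu\succeq0$ such that, almost everywhere,*
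$$-\dot\lambda=f_x(\bar x,\bar u)^\top\lambda+g_x(\bar x,\bar u)^\top\mu,\qquad\mu_ig_i(\bar x,\bar u)=0\quad(1\le i\le p),\tag{8}$$
$$\big(\lambda^\top f_u(\bar x,\bar u)+\mu^\top g_u(\bar x,\bar u)\big)(v-\bar u)\ge0\quad\text{for all }v\in U,\tag{9}$$
$$\min_{v\in U(\bar x)}\lambda^\top f(\bar x,v)=\lambda^\top f(\bar x,\bar u)=0.\tag{10}$$

*(ii) Suppose the curve ends at $z$ and $0\notin\Gamma(z)$. Then $(\lambda,\mu)$ can be chosen so that, in addition, $\lambda$ is absolutely continuous on $[0,\bar t]$ and*
$$\lim_{t\nearrow\bar t}d\big(\lambda(t)/\sigma(t),\Gamma(z)\big)=0\tag{11}$$
*for some positive nonincreasing function $\sigma$ on $[0,\bar t[$. If the Hausdorff limit $U(z_-)=\lim_{t\nearrow\bar t}U(\bar x(t))$ exists, every limit point $\zeta$ of $\lambda/\sigma$ at $\bar t$ satisfies*
$$\min_{v\in U(z_-)}\zeta^\top f(z,v)=0.\tag{12}$$

**Proof.** *Step 1: bounds.* The objects of Proposition 1 satisfy $\mu_ig_i(x,u)\ge0$. By (A3) and (4),
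$$\mu^\top g(x,v)\ge\mu^\top g_u(x,u)(v-u)\ge-C|\lambda|-\varepsilon\quad\text{for all }v\in U.\tag{13}$$
If $v$ attains the minimum defining $\tilde g(x)$, the left side is at most $|\mu|_1\tilde g(x)$. Fix $\tau<\bar t$ with $\tau\le T$. For small $\varepsilon$, $\tilde g(x)$ is negative and bounded away from $0$ on $[0,\tau]$. Using (3) and then Gronwall's inequality, we obtain on $[0,\tau]$
$$|\lambda|+|\dot\lambda|+|\mu|_1\le C_\tau(|\lambda|+\varepsilon)\le C'_\tau(|\lambda(0)|+\varepsilon).\tag{14}$$

*Step 2: a sequence.* We choose $(x_k,u_k,\lambda_k,\mu_k)$ on $[0,T_k]$ satisfying (1) and (3)–(5) with $\varepsilon=1/k$, and with $\lambda_k(0)$ bounded.

Under the hypotheses of (ii), prolong the curve feasibly to an inner point, reached at a time $T_k\in[\bar t,\bar t+1/k]$. Apply Proposition 1 with $\lambda_k(T_k)=0$. Gronwall's inequality and (2) give
$$|\lambda_k(t)|\le C\sigma_k(t),\qquad\text{where }\sigma_k(t)=\int_t^{T_k}|\mu_k|_1=1-\int_0^t|\mu_k|_1.\tag{15}$$

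In all other cases, take $T_k\nearrow\bar t$ with $T_k<\bar t$ and apply Proposition 1 on $[0,T_k]$. For fixed $k$, (2) and (14) keep $|\lambda(0)|$ away from $0$ as $\varepsilon\to0$. Taking $\varepsilon$ small enough and rescaling $(\lambda,\mu)$, we obtain the required objects with $|\lambda_k(0)|=1$.

*Step 3: the limit.* By (1), (14) and a diagonal argument, we may assume that on every $[0,\tau]$

- $(x_k,\lambda_k)\to(\bar x,\lambda)$ uniformly,
- $u_k\to\bar u$ almost everywhere,
- $\mu_k\to\mu\succeq0$ weakly in $L^2$.

The relations (3), (4) and $\mu_{k,i}\,g_i(x_k,u_k)\ge0$ are affine in $\mu_k$, with coefficients that converge boundedly almost everywhere. They therefore pass to the limit; in (4) it suffices to use a countable dense set of $v$. Since $g(\bar x,\bar u)\preceq0$, we obtain (8) and (9).

Inequality (5) passes to the limit whenever $g(\bar x(t),v)\prec0$. Such $v$ are dense in $U(\bar x(t))$, by (A3) and because $\bar x(t)\in G_-$. This proves the first equality in (10).

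Step 1 now applies to the limit with $\varepsilon=0$. Thus either $\lambda$ vanishes nowhere or $(\lambda,\mu)=0$. The latter is impossible when $|\lambda_k(0)|=1$. Step 4 excludes it in case (ii).

*Step 4: the end point.* Assume the hypotheses of (ii), write $\Gamma=\Gamma(z)$, and let $\rho>0$. By compactness, there is $\theta>0$ such that $d(g_x(x,u)^\top\nu,\Gamma)\le\rho$ whenever $u\in U$, $\nu\in\Delta$ and
$$|x-z|+|g^+(x,u)|\le\theta,\qquad\min_{v\in U}\nu^\top g(x,v)\ge-\theta.$$
For $t<\bar t$ close to $\bar t$ and $k$ large, $(x_k,u_k)$ meets the first condition almost everywhere on $[t,T_k]$. By (13), the vector $\nu=\mu_k/|\mu_k|_1$ meets the second unless $\theta|\mu_k|_1\le C|\lambda_k|+1/k$. In either case (3) gives
$$d(-\dot\lambda_k,|\mu_k|_1\Gamma)\le\rho|\mu_k|_1+C_\rho(|\lambda_k|+1/k).$$
Integrate over $[t,T_k]$, using the convexity of $\Gamma$ and (15), and let $k\to\infty$. With $\sigma(t)=1-\int_0^t|\mu|_1\ge0$, we find
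$$d(\lambda(t),\sigma(t)\Gamma)\le\big(\rho+C'_\rho(\bar t-t)\big)\sigma(t).\tag{16}$$
If $(\lambda,\mu)=0$, then $\sigma=1$, and (16) forces $0\in\Gamma$ because $\rho$ is arbitrary. So $\lambda$ vanishes nowhere, and $\sigma>0$ by (15). Now (16) gives (11). Since $\mu$ is integrable and $\lambda$ is bounded, (8) shows that $\lambda$ is absolutely continuous on $[0,\bar t]$.

*Step 5: the value of the Hamiltonian.* Apply Steps 1–4 to the system $\dot x=wf(x,u)$, with an additional control $w\in[\frac12,\frac32]$ and $\bar w=1$. Its trajectories are time reparametrisations of the original ones, so $\mathcal A$ is unchanged. So is $\Gamma(z)$, and all the hypotheses still hold. We recover the same conclusions, and also that $w=1$ minimises $w\lambda^\top f(\bar x,\bar u)$. This completes (10).

Finally, divide (10) by $\sigma$. Let $t\nearrow\bar t$ through times at which (10) holds, $\bar u(t)\in U(\bar x(t))$ and $\lambda/\sigma\to\zeta$. Such times exist because $\lambda/\sigma$ is continuous. The limit is (12). ∎

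### 2.6 Recovering the Remaining Assertions

Suppose $U=\{u:h(u)\preceq0\}$ with $h$ of class $C^1$. Call an interval $[a,b]$ *regular* if both of the following hold:

- $\bar u$ extends continuously from $]a,b[$ to $[a,b]$;
- the $u$-gradients of those $g_i$ and $h_j$ that are active somewhere in $]a,b[$ are linearly independent at every $t\in[a,b]$.

Call the curve *regular* if every $[0,\tau]$ with $\tau\le\bar t$ finite is a finite union of regular intervals. For $\tau<\bar t$, this follows from piecewise continuity of $\bar u$ and independence of the active gradients at each $(\bar x(t),\bar u(t_\pm))$, as assumed in [10]. Constraints that become active only at $\bar t$ are unrestricted.

**Corollary 1.** *Let $(\lambda,\mu)$ be given by Theorem 1.*

*(a) If $f$ is affine in $u$, or $g$ does not depend on $u$, then (C2) holds.*

*(b) If the curve is regular, then (C3) holds.*

*(c) In case (ii), suppose the curve is regular or no $g_i$ is active just before $\bar t$. Then $\lambda(\bar t)\in\Gamma(z)$ after a positive rescaling. If (C2) holds as well, then $\min_{v\in U(z)}\lambda(\bar t)^\top f(z,v)=0$.*

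*(d) Let $\tilde g$ be differentiable at $z\in G_0$. If $p=1$, or $U(z)$ is a single point, or $g$ does not depend on $u$, then $\Gamma(z)=\{D\tilde g(z)^\top\}$. The two conclusions of (c) are then exactly (C4).*

**Proof.** (a) In the first case, $\lambda^\top f+\mu^\top g$ is convex in $u$, so (9) says that $\bar u$ minimises it over $U$. Its value there is $0$. In the second case, $\mu=0$ and $U(\bar x)=U$.

(b) By (9) and the finite-dimensional Karush–Kuhn–Tucker conditions,
$$\lambda^\top f_u+\mu^\top g_u+\kappa^\top h_u=0$$
for some $\kappa$, with non-zero multipliers only for active constraints. On a regular interval, solving this linear system gives $\mu=M(t)\lambda$ almost everywhere, with $M$ continuous.

(c) In both cases $|\mu|\le C|\lambda|$ near $\bar t$, so $\lambda(\bar t)\ne0$ by Gronwall's inequality. By (11), $\sigma(\bar t_-)>0$, and we divide by this number. For $v\in U(z)$, (C2) gives
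$$\lambda^\top f(\bar x,v)\ge-\mu^\top g(\bar x,v)\ge-C|g^+(\bar x,v)|\longrightarrow0\quad(t\nearrow\bar t).$$
A limit point of $\bar u(t)$, along times at which (10) and the constraints hold, lies in $U(z)$ and gives equality.

(d) Let $u\in U(z)$ and $\nu\in\Delta(z)$. If $p=1$, then $g(\cdot,u)\ge\tilde g$ with equality at $z$, so their gradients agree there. In the other two cases, let $u_x$ attain the minimum defining $\tilde g(x)$. Then
$$\tilde g(x)\ge\nu^\top\big(g(x,u_x)-g(z,u_x)\big)=\nu^\top g_x(z,u)(x-z)+o(|x-z|),$$
because either $u_x\to u$ as $x\to z$, or $g$ does not depend on the control. Hence $\nu^\top g_x(z,u)=D\tilde g(z)$. ∎

## 3 Counterexamples to the Original Statement

Each example satisfies all the hypotheses of Theorem 1 of [11]. Assumptions (A1)–(A3) and the convexity of $f(x,U)$ are immediate. For (A2.5), describe the box $U$ by one quadratic inequality per coordinate. Outside a null set of states, the active constraints then have non-zero $u$-gradients along distinct coordinate axes.

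Each curve lies in $\operatorname{cl}(\operatorname{int}\mathcal A)$ and has a continuous control. We shift time so that $t\in[-1,0[$. Note that (C1) and (C2) together imply (9).

### 3.1 The Adjoint May Vanish at the End Point

For $j=1$ or $j=2$, take
$$\dot x=(-u,1),\qquad|u|\le1,\qquad g=x_1+u(-x_2)^j,$$
so that $\tilde g=x_1-|x_2|^j$. A constraint like the one with $j=1$ occurs in [1, Example 1].

The control $u=0$ shows that $\{x_1\le0\}\subset\mathcal A$. If $x_1>0>x_2$, feasibility forces $u<0$. The state then reaches $x_2=0$ with $x_1>0$, which is outside $G$. Hence $\bar x=(0,t)$, $\bar u=0$ is a barrier curve. It ends at $z=0$, from which $u=1$ leads feasibly into $\{x_1<0\}$.

Relations (8) and (9) give $\lambda_1=\mu|t|^j$ and $\dot\lambda_1=-\lambda_1/|t|^j$. Therefore $\lambda_1(t)\to0$ as $t\nearrow0$, whereas (C4) requires $\lambda_1(0)=1$. This refutes both the nondifferentiable case ($j=1$) and the differentiable case ($j=2$). For $j=2$ we also have $\min_{U(z)}D\tilde g(z)f(z,\cdot)=-1$.

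Theorem 1(ii) holds here with $\sigma=\lambda_1$ and $\zeta=(1,0)^\top$.

### 3.2 The Lagrangian and the Multipliers

Put
$$\phi(s)=\tfrac12e^{-1/s^2}\sin(1/s),\quad\phi(0)=0,\qquad b(s)=-\int_s^\infty e^{s-r}|\phi(r)|\,dr.$$
Then $b'=b+|\phi|$ and $|b|,|b'|\le\frac12$. Take
$$\dot x=u_2(-u_1,1),\qquad|u_1|\le1,\quad|u_2-1|\le\tfrac12,\qquad g_{1,2}=x_1+u_1\pm\phi(x_2).$$
With $q=x_1-b(x_2)$, the constraints read $q+u_1+b'(x_2)\le0$, and they imply $\dot q\ge u_2q$. If $q>0$, then $q$ grows without bound and the state leaves $G$. If $q\le0$, the control $(-b'(x_2),1)$ is feasible and keeps $q$ constant. Thus $\mathcal A=\{q\le0\}$.

With $s=t+\frac12$, the pair $\bar x=(b(s),s)$, $\bar u=(-b'(s),1)$ is a barrier curve whose control is interior to $U$. Relations (8) and (9) give
$$\mu_1+\mu_2=\lambda_1,\qquad\lambda_2=\lambda_1\bar u_1,\qquad\dot\lambda_1=-\lambda_1.$$
A non-zero adjoint therefore has $\lambda_1>0$. The Hamiltonian vanishes at $\bar u$, but
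$$\lambda^\top f(\bar x,u)+\mu^\top g(\bar x,u)=\lambda_1(u_1-\bar u_1)(1-u_2)$$
takes negative values on $U$. So (C2) fails.

Moreover, $\mu_1=\lambda_1$ where $\phi(s)>0$ and $\mu_1=0$ where $\phi(s)<0$. Thus $\mu_1$ has infinitely many jumps near $t=-\frac12$. So (C3) fails even when (C2) is weakened to (9).

### 3.3 The Gradient May Give the Wrong Direction

For $a=0$ or $a=1$, take
$$\dot x=(8u_2-x_3,\ u_1,\ 1),\qquad|u_1|\le1,\quad0\le u_2\le1,$$
$$g_1=x_1+x_2,\qquad g_2=x_1+(2au_2-1)x_2.$$
Then $\tilde g=x_1+|x_2|$ if $a=0$, and $\tilde g=x_1+x_2$ if $a=1$. Consider
$$\bar x=(-t^2/2,\ t^2/4,\ t),\qquad\bar u=(t/2,\ 0).$$
The quantity $q=x_1+x_3^2/2$ satisfies $\dot q=8u_2\ge0$. The control $(\min(x_3,0)/2,\,0)$ shows that $\mathcal A$ contains the open sets
$$\{q+|x_2-x_3^2/4|<0,\ -2<x_3<0\}\quad\text{and}\quad\{x_1+|x_2|<0,\ x_3>0\}.$$
The curve lies in the closure of the first set, and the same control leads from $z=0$ immediately into the second.

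Now let $\varepsilon>0$. A trajectory from $\bar x(t)+(\varepsilon,0,0)$ reaches $x_3=0$ with $x_1>0$ and $x_2\ge-1$. While $x_1>0$, feasibility requires $a=1$ and $u_2>\frac12$. Then $\dot x_1\ge3$ until $x_3=1$, at which point $g_1>0$. So this initial state is not admissible, and $(\bar x,\bar u)$ is a barrier curve ending at $0$.

No $g_i$ is active for $t<0$, and $|\bar u_1|<1$, so (C1) forces $\lambda_2=0$. Yet (C4) prescribes the terminal vector $(1,1,0)$ for both values of $a$. Both minima in (C4) equal $-1$, since $U(z_-)=U(z)=U$.

Here $f$ is affine in $u$ and the curve is regular. The correct terminal vector is $(1,0,0)$, which belongs to $\Gamma(z)=\{1\}\times[-1,1]\times\{0\}$.

## 4 Discussion

Neither hypothesis of Theorem 1(ii) can simply be omitted.

First, reaching $G_0$ is not enough. Append to a system having a barrier the independent equation $\dot y=v$, with $|v|\le1$ and the constraint $y\le0$. With $v=\frac12$, a barrier curve can be made to reach $y=0$ at any chosen time. There $\Gamma(z)$ consists of the unit vector along the $y$-axis, while the $y$-component of the adjoint must vanish.

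Second, replacing a pure state constraint by its cube leaves $\mathcal A$ unchanged but makes $\Gamma(z)=\{0\}$. Since $\mu=0$, the condition $\lambda(\bar t)\in\Gamma(z)$ would then force $\lambda=0$.

The phenomenon of Section 3.1 is relevant to the pendulum of [11]. On the zero-tension arc arriving at $\theta_1=0$, the multiplier found there is $\lambda_2\cot\theta_1/\big(l(M+m\sin^2\theta_1)\big)$. It is not integrable unless $\lambda_2(\bar t)=0$, so the terminal value used there is incompatible with an absolutely continuous adjoint. This observation concerns the adjoint only, and we make no claim about the computed sets. The role of the integrability of $|g_u|^{-1}$ in optimal control is studied in [2].

## 5 Concluding Remarks

Under (A1)–(A3), one penalised problem yields the minimum principle on the barrier and, at non-degenerate end points, the limiting direction of the adjoint. Corollary 1 gives conditions under which the adjoint equation can be integrated backwards from a non-zero terminal value. When the adjoint vanishes at the end point, that equation is singular, and we have not addressed whether (11) and (12) determine the arriving curve.

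## Appendix A. The Needle Perturbation

We derive (7) from (6). Let $v$ be a control, and put $y=x^v$ and $\ell=\|v-u\|_1$. Gronwall's inequality gives $\|y-x\|_\infty=O(\ell)$.

The function $\frac12d(\cdot,B)^2$ has a Lipschitz gradient, equal to $\lambda(T)$ at $x(T)$. Its increment is therefore $\lambda(T)^\top(y(T)-x(T))+O(\ell^2)$. Equation (3) reads $\dot\lambda^\top=-K_y(t,x,u)$. Integrating the derivative of $\lambda^\top(y-x)$, we obtain
$$\begin{aligned}
J(v)-J(u)&=\int_0^T\big[K(t,y,v)-K(t,x,u)-K_y(t,x,u)(y-x)\big]dt+O(\ell^2)\\
&=\int_0^T\big[K(t,x,v)-K(t,x,u)\big]dt+O(\ell^2).
\end{aligned}$$
The second equality holds because $K_y=\lambda^\top f_x+(g^+)^\top g_x$ is Lipschitz in the state and control on bounded sets. The two integrands thus differ by $O\big(|y-x|(|y-x|+|v-u|)\big)$.

Let $t<T$ be a Lebesgue point of $u$. Take $v$ equal to an arbitrary constant in $U$ on $[t,t+s]$ and equal to $u$ elsewhere, so that $\ell=O(s)$. Substituting in (6), dividing by $s$ and letting $s\searrow0$ gives (7). ∎
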